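# Sharp anisotropy thresholds for calibrating the likelihood ratio test with inequality-constrained nuisance parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ parameters of interest and $m$ nuisance parameters are nonnegative and orthogonal, the null limit of the likelihood ratio statistic is a binomial mixture of chi-squared laws. Under correlation, the limit depends on the distance of the nuisance parameters from the boundary, and a fixed critical value must cover the worst case. We determine how much correlation is compatible with computing that worst case. We work in the Gaussian limit experiment with a known correlation matrix $\Sigma$ of dimension $K=p+m$, and assume $\|\Sigma-\mathbb I\|_{\rm op}\le K^{-a}$. For $a$ above a critical exponent, the size of the test can be computed in polynomial time with an error that vanishes as $K\to\infty$. Below it, distinguishing a size near zero from a size near one is NP-hard. The exponent is $1/2$ for arbitrary $p$ and $1/4$ for $p=1$. Under nonnegative correlations these values become $1/4$ (with a randomized algorithm) and $1/6$. For $p=1$ and any fixed positive bound on $\|\Sigma-\mathbb I\|_{\rm op}$, it is also NP-hard to tell whether Chernoff's 50:50 mixture is almost exact or the correct critical value exceeds $K^{1-\varepsilon}$. The main tool is a fixed-point representation of the statistic with explicit dependence on the dimension.

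## 1 Introduction

The asymptotic theory of likelihood ratio tests on a boundary begins with Chernoff (1954), who reduced the problem to projecting a Gaussian vector onto cones. When only the parameters of interest (PoIs) are constrained, the null limit is a chi-bar-squared distribution (Kudo, 1963; Shapiro, 1985, 1988). It depends on the Fisher information alone and can be simulated in any dimension.

Constrained nuisance parameters change this picture. Self and Liang (1987), Kopylev and Sinha (2011) and Bertinelli Salucci et al. (2025) worked out low-dimensional cases. Andrews (2001) and Lee et al. (2026) give general representations of the limit at a specified null point. Our starting point is Bertinelli Salucci (2026), who seeks a usable null distribution for arbitrary numbers of constrained parameters. That paper obtains binomial weights in the orthogonal case. Under positive correlation, it bounds their perturbation by an anisotropy index times an unspecified function of the dimension. For several nuisance parameters it finds the bound too coarse and proposes heuristic rank-based weights.

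In practice one does not know which nuisance parameters are on the boundary, near it, or far from it. The standard remedy is to maximize the rejection probability over their values (Dufour, 2006; Andrews and Guggenberger, 2009). This leads to two questions. How far from orthogonality does the binomial law remain valid? And beyond that point, can any efficiently computable approximation replace it?

We answer both in the Gaussian limit experiment. Let $\Sigma$ be the correlation matrix of the $K$ unconstrained estimators, and suppose that $\delta=\|\Sigma-\mathbb I\|_{\rm op}$ is at most $K^{-a}$. Our main result, Theorem 5.1, identifies the following critical exponents $a^*$.

| | Arbitrary correlations | Nonnegative correlations |
|---|---|---|
| Any number of PoIs | $1/2$ | $1/4$ |
| One PoI | $1/4$ | $1/6$ |

*Table 1. Critical exponents.*

For $a>a^*$, a polynomial-time procedure gives the size with vanishing error. For $a<a^*$, it is NP-hard to distinguish a size near zero from a size near one. To our knowledge, no computational lower bound for this calibration problem was previously known. The work has three parts.

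First, we show that the binomial law has error $O(\delta\sqrt K)$ uniformly over the nuisance values, and that this order cannot be improved. Under nonnegative correlations, placing all nuisance parameters on the boundary is least favourable up to $O(\delta^2\sqrt K)$, so that simulation at one point suffices when this quantity is small.

Second, we describe the effect of the nuisance constraints by a deterministic fixed-point equation. For one PoI it gives the least favourable law up to $O(\delta+\delta^3\sqrt K)$ in terms of a single number. This number has an asymptotic closed form when $a>1/4$. Under nonnegative correlations it can be found by submodular minimization when $a>1/6$.

Third, we use the same equation to prove matching hardness results. We also show that, for one PoI and any fixed positive bound on $\delta$, approximating the critical value within a factor $K^{1-\varepsilon}$ is NP-hard. The crude $\chi^2_K$ bound already achieves a factor $O(K)$.

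The hardness results are worst-case statements about critical values that depend on $\Sigma$ but not on the data. They do not cover data-dependent calibrations or modified procedures (Berger and Boos, 1994; Ketz, 2018; Cavaliere et al., 2022; Cox, 2024). The case $a=a^*$ is not treated.

Three ideas come from elsewhere. The mechanism is a bias of the profile score, familiar for unconstrained nuisance parameters (McCullagh and Tibshirani, 1990). Lemma 4.1 uses the cavity method (Mézard et al., 1987). Encoding a maximum cut as a matrix norm is a standard device (Alon and Naor, 2006).

## 2 Background and notation

Partition the parameter as $(\psi,\gamma)\in\mathbb R^p\times\mathbb R^m$, with index sets $P$ and $N$ and $K=p+m$. We test
$$H_0:\psi=0,\ \gamma\ge0\qquad\text{against}\qquad H_1:\psi\ge0,\ \gamma\ge0 .$$
In a locally asymptotically normal model, the limit problem under $H_0$ consists of one observation $Z\sim N_K((0,\gamma),\Sigma)$. Here $\Sigma\succ0$ is the inverse Fisher information, and $\gamma\in[0,\infty)^m$ is the local distance of the nuisance vector from the boundary. With $C=\mathbb R_+^K$ and $C_0=\{0\}^p\times\mathbb R_+^m$, the statistic is
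$$\lambda=\min_{h\in C_0}(Z-h)^\top\Sigma^{-1}(Z-h)-\min_{h\in C}(Z-h)^\top\Sigma^{-1}(Z-h).$$
All our results concern this experiment. The size of the test with critical value $c\ge0$ is
$$\pi_\Sigma(c)=\sup_{\gamma\ge0}\Pr\nolimits_\gamma(\lambda>c).$$
The same function gives the least favourable p-value.

Rescaling coordinates preserves both cones, so we take $\Sigma$ to be a correlation matrix. Its *anisotropy* is
$$\delta=\delta(\Sigma)=\|\Sigma-\mathbb I\|_{\rm op}.$$
Bertinelli Salucci (2026) applies the same definition to $\Sigma^{-1}$ rescaled to unit diagonal. If either index equals $x<1$, the other matrix has spectrum in $[\frac{1-x}{1+x},\frac{1+x}{1-x}]$, so its index is at most $2x/(1-x)$. Table 1 is therefore the same for both indices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities, positive parts and scalar functions act on vectors coordinatewise. The symbol $\lesssim$ hides an absolute constant. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$.

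We use two standard Gaussian facts. The first is the Poincaré inequality: an $L$-Lipschitz real function of a Gaussian vector with covariance $\Gamma$ has variance at most $L^2\|\Gamma\|_{\rm op}$. The second is
$$d_{\rm TV}\{N(u,\Gamma),N(v,\mathbb I)\}\lesssim|u-v|+\|\Gamma-\mathbb I\|_F. \tag{1}$$
This follows from Pinsker's inequality if $\|\Gamma-\mathbb I\|_F\le1/2$ and is trivial otherwise.

To separate the two blocks, put
$$J=\Sigma_{PP}^{-1},\quad B=\Sigma_{NP}J,\quad \Omega=\Sigma_{NN}-B\Sigma_{PN},\quad Y=Z_P,\quad X=Z_N-BY .$$
Then $Y$ and $X$ are independent and $JY\sim N(0,J)$. Moreover $X=\gamma+X^0$, where $X^0\sim N(0,\Omega)$ and $\mathbb E|X^0|\le\sqrt m$. Since $\Omega^{-1}$ is a principal block of $\Sigma^{-1}$, for $\delta\le1/2$ we have
$$\|\Omega-\mathbb I\|_{\rm op}\le\delta,\quad\|\Sigma_{PN}\|_{\rm op}\le\delta,\quad\|J-\mathbb I\|_{\rm op}\le2\delta,\quad\|B\|_{\rm op}\le2\delta .$$
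By the contraction principle, the equation
$$\xi=\{-X-(\Omega-\mathbb I)\xi\}_+ \tag{2}$$
then has a unique solution. It is the vector of Lagrange multipliers of the nuisance constraints under $H_0$. Define the profile score and the associated quadratic maximum by
$$U=JY+B^\top\xi,\qquad Q(u)=\max_{\psi\ge0}\{2\psi^\top u-\psi^\top J\psi\}.$$

**Lemma 2.1.** *Let $\delta\le1/2$ and $s=(1+12\delta^2)^{-1/2}$.*

1. *$Q(sU)\le\lambda\le Q(U)$ for every value of $Z$.*
2. *$|\xi|\le2|X^0|$ and $|\xi-(-X)_+|\le2\delta|X^0|$.*
3. *$Q$ is nondecreasing in each coordinate, and $(1-\delta)|u_+|^2\le Q(u)\le(1+\delta)|u_+|^2$. If $\Sigma_{PP}=\mathbb I$, then $Q(u)=|u_+|^2$.*

The proof is in the Appendix.

## 3 Generic number of parameters of interest

### 3.1 Nearly independent parameters

We first make the dependence on $K$ in the perturbation bound explicit. We compare distribution functions, so no chi-bar-squared representation of $\lambda$ is needed.

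**Theorem 3.1 (Uniform validity of the orthogonal law).** *For every correlation matrix $\Sigma$, every $\gamma\ge0$ and every $c\ge0$,*
$$\Big|\Pr\nolimits_\gamma(\lambda>c)-\sum_{j=0}^p2^{-p}\binom pj\Pr(\chi^2_j>c)\Big|\lesssim\delta\sqrt K .$$

*Proof.* We may assume $\delta\le1/2$. By Lemma 2.1,
$$|(s_1U)_+|^2\le\lambda\le|(s_2U)_+|^2,\qquad s_1=s\sqrt{1-\delta},\quad s_2=\sqrt{1+\delta}.$$
Given $X$, the vector $s_iU$ has law $N(s_iB^\top\xi,s_i^2J)$. Here $|B^\top\xi|\le4\delta|X^0|$ and $\|s_i^2J-\mathbb I\|_F\lesssim\delta\sqrt p$. Apply (1) and average over $X$. The law of $s_iU$ is then within $O(\delta\sqrt m+\delta\sqrt p)$ of $N(0,\mathbb I)$ in total variation. The squared norm of the positive part of a standard normal vector has the stated binomial mixture. ∎

Remark 4.5 shows that the order $\delta\sqrt K$ is attained.

### 3.2 Positively correlated parameters

Under nonnegative correlations, the point $\gamma=0$ remains nearly least favourable well after the orthogonal law has failed.

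**Theorem 3.2.** *If all entries of $\Sigma_{PN}$ are nonnegative, then for every $c\ge0$,*
$$0\le\pi_\Sigma(c)-\Pr\nolimits_0(\lambda>c)\lesssim\delta^2\sqrt K .$$

*Proof.* Assume $\delta\le1/2$. Use the same $(Y,X^0)$ for all $\gamma$, and mark the dependence on $\gamma$ by a superscript. Since $B^\top=J\Sigma_{PN}$, Lemma 2.1 gives
$$U^\gamma=JY+\Sigma_{PN}(-\gamma-X^0)_++\Delta^\gamma,\qquad|\Delta^\gamma|\le6\delta^2|X^0|,$$
where $\Delta^\gamma$ is a function of $X^0$. The middle term is coordinatewise largest at $\gamma=0$. Hence
$$\lambda^\gamma\le Q(U^0+\Delta^\gamma-\Delta^0),\qquad\lambda^0\ge Q(sU^0).$$
Given $X^0$, the two arguments of $Q$ are Gaussian with covariances $J$ and $s^2J$. Since $1-s\le6\delta^2$, their means differ by $O(\delta^2|X^0|)$. Multiply both by $J^{-1/2}$, apply (1), and average over $X^0$. Their total variation distance is $O(\delta^2\sqrt m+\delta^2\sqrt p)$, uniformly in $\gamma$. ∎

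## 4 The bias induced by the nuisance constraints

### 4.1 A fixed-point representation

Throughout this section $\delta\le1/2$. Let $A=\Sigma_{NN}-\mathbb I$, which has zero diagonal. For $V\sim N(0,1)$, define
$$f(x)=\mathbb E(-x-V)_+=\varphi(x)-x\bar\Phi(x),\qquad f(\infty)=0,\qquad f_0=f(0)=(2\pi)^{-1/2}.$$
The function $f$ is strictly decreasing, convex and $1$-Lipschitz. It satisfies $f''=\varphi$ and
$$(-x)_+\le f(x)\le f_0+(-x)_+. \tag{3}$$
For $\gamma\in[0,\infty]^m$, the contraction principle gives a unique solution $\mu(\gamma)$ of
$$\mu=f(\gamma+A\mu). \tag{4}$$
It is continuous on $[0,\infty]^m$, because
$$|\mu(\gamma')-\mu(\gamma)|\le2\,|f(\gamma'+A\mu(\gamma))-f(\gamma+A\mu(\gamma))|.$$
Its range is
$$\mathcal M=\{\mu\in\mathbb R^m:\ 0\le\mu\le f(A\mu)\},$$
since a point of $\mathcal M$ solves (4) with $\gamma=f^{-1}(\mu)-A\mu\ge0$. By (3), each $\mu\in\mathcal M$ satisfies $|\mu|\le f_0\sqrt m+\delta|\mu|$, so $|\mu|\le\sqrt m$.

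Define the *bias* and the *maximal bias* by
$$b(\gamma)=\Sigma_{PN}\,\mu(\gamma),\qquad b^*=\sup_{\gamma\in[0,\infty)^m}|b(\gamma)_+|=\max_{\mu\in\mathcal M}|(\Sigma_{PN}\mu)_+|. \tag{5}$$

Equation (4) approximates the mean of a random fixed point. For $z\in\mathbb R^m$, let $\eta(z)$ be the unique solution of $\eta=(-z-A\eta)_+$. The map $\eta$ is $2$-Lipschitz.

**Lemma 4.1.** *If $Z_N\sim N(\gamma,\Sigma_{NN})$, then $|\mathbb E\,\eta(Z_N)-\mu(\gamma)|\le20\,\delta\|A\|_F$.*

The proof is in the Appendix.

**Theorem 4.2 (Fixed-point representation).** *Let $\delta\le1/2$ and $\Sigma_{PP}=\mathbb I$; the latter is automatic when $p=1$. For every $\gamma\ge0$ there is a random vector $\zeta$ such that, with $\tilde U=Y+b(\gamma)+\zeta$,*
$$\big|\sqrt\lambda-|\tilde U_+|\big|\le16\,\delta^2|\tilde U|,\qquad\mathbb E|\zeta|\le3\delta\sqrt p+20\,\delta^2\|A\|_F .$$
*For $p=1$, the first bound holds with $\tilde U_+$ in place of $|\tilde U|$ on the right.*

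*Proof.* Set $\zeta=\Sigma_{PN}\{\eta(Z_N)-\mu(\gamma)\}$, so that $\tilde U=Y+\Sigma_{PN}\eta(Z_N)$. The Poincaré inequality, applied to each row of $\Sigma_{PN}$, gives
$$\mathbb E\big|\Sigma_{PN}\{\eta(Z_N)-\mathbb E\eta(Z_N)\}\big|^2\le6\|\Sigma_{PN}\|_F^2\le6p\delta^2 .$$
Together with Lemma 4.1, this proves the bound on $\mathbb E|\zeta|$.

Here $X=Z_N-\Sigma_{NP}Y$, $\Omega-\mathbb I=A-\Sigma_{NP}\Sigma_{PN}$ and $U=Y+\Sigma_{PN}\xi$. Equation (2) therefore reads $\xi=(-Z_N+\Sigma_{NP}U-A\xi)_+$, that is,
$$\xi=\eta(Z_N-\Sigma_{NP}U).$$
The Lipschitz property of $\eta$ yields
$$|U-\tilde U|\le2\delta^2|U|\le|U|/2, \tag{6}$$
and hence $|U|\le2|\tilde U|$. By Lemma 2.1, $(1-6\delta^2)|U_+|\le\sqrt\lambda\le|U_+|$. Combining these bounds,
$$\big|\sqrt\lambda-|\tilde U_+|\big|\le8\delta^2|U|\le16\delta^2|\tilde U|.$$
If $p=1$, then (6) forces $U$ and $\tilde U$ to have the same sign, so $\lambda=0$ whenever $\tilde U\le0$. ∎

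### 4.2 One parameter of interest

Let $p=1$, and let $\rho=\Sigma_{NP}\in\mathbb R^m$ be the vector of correlations with the PoI. Since $0\in\mathcal M$, we have $b^*=\max_{\mu\in\mathcal M}\rho^\top\mu$.

**Corollary 4.3 (Least favourable law).** *Let $p=1$ and $\delta\le1/2$. For all $t\ge0$,*
$$|\pi_\Sigma(t^2)-\bar\Phi(t-b^*)|\lesssim\delta+\delta^3\sqrt m. \tag{7}$$
*Moreover,*
$$\Big|b^*-\frac1{\sqrt{2\pi}}\sum_{j=1}^m(\rho_j)_+\Big|\le\delta^2\sqrt m. \tag{8}$$

*Proof.* Fix $\gamma$ and write $b=b(\gamma)$. Both $|b|$ and $\|A\|_F$ are at most $\delta\sqrt m$. Since $\rho^\top\xi-b=\zeta+U-\tilde U$, Theorem 4.2 and (6) give
$$\mathbb E|\rho^\top\xi-b|\le\mathbb E|\zeta|+4\delta^2\,\mathbb E|\tilde U|\lesssim\delta+\delta^3\sqrt m .$$
Given $X$, we have $U\sim N(\rho^\top\xi,1)$. By (1), both $U$ and $sU$ are within $O(\delta+\delta^3\sqrt m)$ of $N(b,1)$ in total variation. Lemma 2.1 gives
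$$\{sU>t\}\subseteq\{\lambda>t^2\}\subseteq\{U>t\}.$$
Taking the supremum over $\gamma$ proves (7).

For (8), note that $|\mu(\gamma)-f(\gamma)|\le|A\mu(\gamma)|\le\delta\sqrt m$, that $|\rho|\le\delta$, and that $f(\gamma)$ ranges over $[0,f_0]^m$ as $\gamma$ ranges over $[0,\infty]^m$. ∎

When $\delta^2\sqrt m$ is large, (8) no longer suffices, and one must maximize over the generally nonconvex set $\mathcal M$. Nonnegative correlations make it possible to gain one more power of $\delta$.

**Theorem 4.4 (Maximal bias under nonnegative correlations).** *Let $p=1$ and $\delta\le1/2$, and let $\Sigma$ have nonnegative entries. Put $\mathcal H=\{j:\rho_j\ge(A\rho)_j\}$, $\mathcal L=N\setminus\mathcal H$ and*
$$\Psi(y)=\sum_{j\in\mathcal L}\rho_jy_j+\sum_{j\in\mathcal H}\rho_jf\big((Ay)_j\big),\qquad\hat b=\max_{E\subseteq\mathcal L}\Psi(f_0\mathbf 1_{\mathcal H\cup E}).$$
*Then $|b^*-\hat b|\le2\delta^3\sqrt m$. For rational $\Sigma$, the number $\hat b$ can be computed to within $O(1/m)$ in deterministic polynomial time.*

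*Proof.* On $\mathcal L$ we have $0\le\rho_j<(A\rho)_j$, so $|\rho_{\mathcal L}|\le|A\rho|\le\delta^2$. Thus $\Psi$ is convex and $2\delta^2$-Lipschitz.

For the lower bound on $b^*$, fix $E\subseteq\mathcal L$. Take $\gamma=0$ on $\mathcal H\cup E$ and $\gamma=\infty$ elsewhere. Then $\mu=\mu(\gamma)$ satisfies $\rho^\top\mu=\Psi(\mu)$ and $|\mu-f_0\mathbf 1_{\mathcal H\cup E}|\le\delta\sqrt m$. Hence $b^*\ge\hat b-2\delta^3\sqrt m$.

For the upper bound, let $\mu\in\mathcal M$. Since $A\mu\ge0$, we have $\mu\in[0,f_0]^m$. Let $v\ge0$ equal $f(A\mu)-\mu$ on $\mathcal H$ and zero on $\mathcal L$, so that $\rho^\top\mu=\Psi(\mu)-\rho^\top v$. The Lipschitz property of $f$ and the definition of $\mathcal H$ give
$$\Psi(\mu)-\Psi(\mu+v)\le\sum_{j\in\mathcal H}\rho_j(Av)_j\le(A\rho)^\top v\le\rho^\top v .$$
Therefore $\rho^\top\mu\le\Psi(\mu+v)$. On $\mathcal H$, the vector $\mu+v$ equals $f(A\mu)$, which is within $\delta\sqrt m$ of $f_0\mathbf 1$ in norm. Replacing these coordinates by $f_0$ changes $\Psi$ by at most $2\delta^3\sqrt m$. Convexity in the remaining coordinates then gives $\rho^\top\mu\le\hat b+2\delta^3\sqrt m$.

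It remains to compute $\hat b$. A convex function of a sum of nonnegative weights over $E$ has increasing increments, so it is a supermodular function of $E$. Hence $E\mapsto\Psi(f_0\mathbf 1_{\mathcal H\cup E})$ is supermodular. To work with rational numbers, approximate $x\mapsto f(f_0x)$ on $[0,m]$ to within $m^{-2}$ by a maximum of polynomially many rational affine functions. Round $f_0$ in the linear term to the same accuracy. This preserves supermodularity and changes all values by $O(1/m)$. A rational supermodular set function that can be evaluated in polynomial time can also be maximized in polynomial time (Schrijver, 2000). ∎

**Remark 4.5.** These results have several consequences for one PoI.

*(i) Closed-form critical value.* Let $\alpha<1/2$. If $\delta^2\sqrt m\to0$, the critical value
$$c_\alpha=\Big\{z_\alpha+\frac1{\sqrt{2\pi}}\sum_j(\rho_j)_+\Big\}^2 \tag{9}$$
has size tending to $\alpha$.

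*(ii) Mixture weights.* Expanding $\varphi(r-b)=\varphi(r)e^{br-b^2/2}$ in powers of $r$ shows that the approximating law in (7) is an infinite chi-bar-squared mixture. With $b=b^*$, its weights are
$$w_0=\bar\Phi(b),\qquad w_j=\frac{e^{-b^2/2}\,(b/\sqrt2)^{j-1}}{2\,\Gamma\{(j+1)/2\}},\quad j\ge1 .$$

*(iii) Sharpness of Theorem 3.1.* Take $A=0$ and $\rho_j=\delta/\sqrt m$, so that $b(0)=f_0\delta\sqrt m$. If $m\to\infty$ and $\delta\sqrt m\to x$, then $\Pr_0(\lambda>t^2)\to\bar\Phi(t-f_0x)$. For small $x$, this differs from the orthogonal law by a quantity of order $x$.

*(iv) Rank-based weights.* In the same example, if $\delta\to0$ and $\delta\sqrt m\to\infty$, then $\lambda\to\infty$ in probability at $\gamma=0$. The rank-based mixture of Bertinelli Salucci (2026) has at most $p$ degrees of freedom, so the test calibrated by it has size tending to one.

## 5 Sharp thresholds

### 5.1 The four critical exponents

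**Definition.** An instance of the *calibration problem* consists of $p$, a rational correlation matrix $\Sigma\succ0$, and a rational $c\ge0$. The problem is *solvable* on a class of instances if a polynomial-time algorithm, possibly randomized, returns $\hat\pi$ with $\mathbb E|\hat\pi-\pi_\Sigma(c)|\to0$ as $K\to\infty$, uniformly over the class. It is *hard* on the class if, for every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\pi_\Sigma(c)\le\varepsilon$ from $\pi_\Sigma(c)\ge1-\varepsilon$.

**Theorem 5.1 (Anisotropy thresholds).** *Fix $a\ge0$. Take one of the four classes in Table 1, with exponent $a^*$, and restrict it to $\delta(\Sigma)\le K^{-a}$. The calibration problem is solvable if $a>a^*$ and hard if $a<a^*$. The algorithms are deterministic, except for the class with arbitrary $p$ and nonnegative correlations.*

*Proof.* We first collect the algorithms. We then give a general construction and specialize it to each class.

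**Solvability.** For arbitrary $p$ and $a>1/2$, evaluate the mixture in Theorem 3.1. For $p=1$ and $a>1/4$, use (7) and (8). For $p=1$, nonnegative correlations and $a>1/6$, use (7) and Theorem 4.4.

For arbitrary $p$, nonnegative correlations and $a>1/4$, Theorem 3.2 reduces the problem to $\gamma=0$. Simulate $K$ copies of $\lambda$ there. Each requires two convex quadratic programs, which can be solved exactly in polynomial time for rational data (Kozlov et al., 1979).

Finite precision is harmless in this simulation. Rounding $Z$ to within $K^{-2}$ in norm moves $U$ by $O(K^{-2})$. The exact and rounded statistics then both lie between $Q(sU-O(K^{-2})\mathbf 1)$ and $Q(U+O(K^{-2})\mathbf 1)$. As in the proof of Theorem 3.2, their tail probabilities differ by $O(K^{-1}+\delta^2\sqrt K)$.

**A construction with $d$ layers.** We start from a graph problem on $n$ vertices, where $n$ may be assumed large. Put
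$$R=n^3,\qquad T=n^5,\qquad S=n^q,$$
with a fixed integer $q\ge11$ chosen below.

There are at most $n^2$ PoIs, and $\Sigma_{PP}=\mathbb I$. The nuisance indices form at most $2n^2$ groups, and group $g$ has size $L_g\in\{S^2,S^4,\dots,S^{2d}\}$. Choose integers $r_{ig}$ and $\omega_{gh}=\omega_{hg}$ of absolute value at most $T$, with $\omega_{gh}=0$ when $L_g=L_h$. For $i\in P$ and distinct $j\in g$, $j'\in h$, set
$$\Sigma_{ij}=\frac{r_{ig}}{L_g},\qquad\Sigma_{jj'}=\frac{\omega_{gh}}{\max(L_g,L_h)} .$$
Each of these blocks has Frobenius norm at most $T/S$. Therefore
$$\delta\le\|\Sigma-\mathbb I\|_F\le3n^7/S,\qquad K\le3n^2S^{2d}.$$
In particular, $\Sigma$ is positive definite and can be written down in polynomial time. If $a<1/(2d)$, choose $q$ with $q(1-2da)>7+2a$. Then $\delta\le K^{-a}$ for large $n$.

Let $x_g$ be the average of $\mu$ over group $g$. The vector $A\mu$ is constant on groups. As $\mu$ ranges over $\mathcal M$, the averages therefore range exactly over the solutions of
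$$0\le x_g\le f\Big(\sum_h\omega_{gh}\min(1,L_h/L_g)\,x_h\Big), \tag{10}$$
and the bias is $b_i=\sum_gr_{ig}x_g$.

In all four cases below, $|b|\lesssim n^7$ on this set. Since $\mathbb E|Y|\le n$ and $q\ge11$, Theorem 4.2 gives
$$\mathbb E_\gamma\big|\sqrt\lambda-|b(\gamma)_+|\big|\lesssim n\qquad\text{for all }\gamma\ge0. \tag{11}$$
Suppose that $b^*$ lies above a known interval of length $\gtrsim n^2$ on yes-instances and below it on no-instances. Let $t$ be a rational point in the middle third of that interval. By (11) and Markov's inequality, $\pi_\Sigma(t^2)$ is $1-O(1/n)$ on yes-instances and $O(1/n)$ on no-instances. It thus suffices to produce such a gap with $d=1/(2a^*)$ layers.

In the first three cases we use Max-Cut, which is NP-complete for simple unweighted graphs (Garey et al., 1976). The graph has $\ell$ edges and maximum cut size ${\rm mc}$. The question is whether ${\rm mc}\ge k$, where $1\le k\le\ell$. Each edge gives two arcs, $(u,v)$ and $(v,u)$. Coefficients not specified below are zero.

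**Arbitrary $p$, arbitrary correlations ($d=1$).** Take one group of size $S^2$ per vertex and one PoI per arc. Set $r_{(u,v),u}=R$ and $r_{(u,v),v}=-R$. Then (10) says that $x\in[0,f_0]^n$, and
$$|b_+|^2=R^2\sum_{\text{edges }\{u,v\}}(x_u-x_v)^2 .$$
By convexity, $b^*=Rf_0\sqrt{\rm mc}$. The gap is $Rf_0(\sqrt k-\sqrt{k-1})\gtrsim n^2$.

**Arbitrary $p$, nonnegative correlations ($d=2$).** Give each vertex $v$ a large group of size $S^4$ and a small group of size $S^2$, coupled by $\omega=T$. Denote their averages by $x_v$ and $y_v$. Take one PoI per arc, with coefficients chosen so that
$$b_{(u,v)}=R(x_u+y_v).$$
All entries of $\Sigma$ are nonnegative.

For any vertex set $W$, the choice $x=f_0\mathbf 1_W$, $y=f_0\mathbf 1_{W^c}$ satisfies (10). In units of $R^2f_0^2$, a cut edge contributes $4$ to $|b|^2$ and any other edge contributes $2$.

Conversely, (10) implies $x_v,y_v\le f_0$ and $y_v\le f(Tx_v)$. If $x_v>n^{-4}$, then $y_v\le f(n)\le n^{-4}$. With $W=\{v:x_v>n^{-4}\}$, we obtain
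$$x\le f_0\mathbf 1_W+n^{-4}\mathbf 1,\qquad y\le f_0\mathbf 1_{W^c}+n^{-4}\mathbf 1 .$$
Hence $b^*=Rf_0\sqrt{2\ell+2\,{\rm mc}}+O(1)$, and the gap is again $\gtrsim n^2$.

**One PoI, arbitrary correlations ($d=2$).** Take a group of size $S^4$ per vertex and a group of size $S^2$ per arc. Set $\omega_{(u,v),u}=-T$ and $\omega_{(u,v),v}=T$, and let $r=1$ on the arc groups. Thus $b=\sum_{(u,v)}x_{(u,v)}$.

Given $W$, put $x_u=f_0$ on $W$, put $x_{(u,v)}=Tf_0$ on arcs from $W$ to $W^c$, and put zero elsewhere. By (3), this satisfies (10). So $b^*\ge Tf_0\,{\rm mc}$.

Conversely, let $\bar x$ be the largest vertex average in a solution of (10). By (3),
$$x_{(u,v)}\le f_0+T(x_u-x_v)_+,\qquad\bar x\le f_0+nTS^{-2}(f_0+T\bar x).$$
The second inequality gives $\bar x\le f_0+O(n^{-11})$. Convexity on $[0,\bar x]^n$ gives
$$\sum_{\text{edges }\{u,v\}}|x_u-x_v|\le\bar x\,{\rm mc}. \tag{12}$$
Therefore $b^*=Tf_0\,{\rm mc}+O(n^2)$, and the gap is of order $n^5$.

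**One PoI, nonnegative correlations ($d=3$).** We use the independent set problem for graphs supplied with a proper $3$-colouring. This is NP-hard: subdividing every edge of a graph twice raises its independence number by the number of edges (Poljak, 1974). The resulting graph is coloured by giving colour $1$ to the old vertices and colours $2$ and $3$ to the two new vertices on each edge.

Give a vertex of colour $i$ a group of size $S^{2i}$. Set $\omega=T$ between adjacent vertices and $r=R$ on every group. All entries of $\Sigma$ are nonnegative, and $b=R\sum_vx_v$.

For an independent set $W$, the vector $f_0\mathbf 1_W$ satisfies (10). Conversely, (10) gives $x_v\le f_0$. It also gives $x_v\le f(Tx_u)$ whenever $u$ is a neighbour of $v$ with a higher colour. Since $f(n)\le n^{-4}$, the set $\{v:x_v>n^{-4}\}$ is independent. If $\iota$ denotes the independence number, it follows that
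$$Rf_0\,\iota\le b^*\le Rf_0\,\iota+1 .$$
The gap is of order $n^3$. This completes the proof. ∎

### 5.2 Approximating the critical value

A user might accept a conservative critical value within a moderate factor of the correct one. A crude bound is always available. Since the true mean lies in $C_0$, the statistic $\lambda$ is at most a $\chi^2_K$ variable. For one PoI, the next theorem shows that no efficient rule can guarantee much more.

**Theorem 5.2.** *Fix $\varepsilon\in(0,1/4)$. For $p=1$ and rational correlation matrices with $\delta(\Sigma)\le\varepsilon$, it is NP-hard to distinguish between the following cases:*

- *(A) $\big|\pi_\Sigma(c)-\tfrac12\Pr(\chi_1^2>c)\big|\le\varepsilon$ for all $c\ge0$;*
- *(B) $\pi_\Sigma(K^{1-\varepsilon})\ge1-\varepsilon$.*

*Proof.* Take a Max-Cut instance as above. Let $\beta=n^{-3}$ and $S=n^q$, with a fixed integer $q>12/\varepsilon$. The nuisance indices consist of $S^2$ auxiliary indices $l$, one special index $o$, the vertices, and the arcs. Up to symmetry, the nonzero entries of $A$ and $\rho$ are
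$$A_{lo}=-\beta/S,\qquad A_{ou}=-\beta,\qquad A_{(u,v),u}=-\beta,\qquad A_{(u,v),v}=\beta,$$
$$\rho_{(u,v)}=\beta,\qquad\rho_o=-\beta^3(k-\tfrac12).$$
The index $o$ carries all the influence of the auxiliary indices to the graph, and $\rho_o$ subtracts the required cut size from the resulting bias.

We have $\|\Sigma-\mathbb I\|_F\lesssim n^{-2}$ and $K\le2S^2$. By Theorem 4.2, uniformly in $\gamma$,
$$\sqrt\lambda=(1+\vartheta)\{Y+b(\gamma)+\zeta\}_+,\qquad|\vartheta|\lesssim n^{-4},\quad\mathbb E|\zeta|\lesssim n^{-2}. \tag{13}$$

Suppose ${\rm mc}\le k-1$. For $\mu\in\mathcal M$, let $\bar x$ be its largest vertex coordinate. By (3),
$$\mu_{(u,v)}\le f_0+\beta(\mu_u-\mu_v)_+,\qquad\bar x\le f_0+\beta\mu_o+n\beta(f_0+\beta\bar x).$$
Thus $(1-n\beta^2)\bar x\le1+\beta\mu_o$. Since $kn\beta^2\le1/2$, this implies $(k-1)\bar x\le(k-\frac12)(1+\beta\mu_o)$. Using (12),
$$\rho^\top\mu\le\beta n^2+\beta^2(k-1)\bar x-\beta^3(k-\tfrac12)\mu_o\le\beta n^2+\beta^2k\le2/n .$$
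So $0\le b^*\le2/n$. By (13), $\pi_\Sigma(t^2)\to\bar\Phi(t)$ uniformly in $t\ge0$. This gives (A) for large $n$.

Suppose instead that $W$ defines a cut with at least $k$ edges. Put $M=\beta f_0S$ and
$$\mu_l=f_0,\qquad\mu_o=M,\qquad\mu_u=\beta M\ \ (u\in W),\qquad\mu_{(u,v)}=\beta^2M\ \ (u\in W,\ v\notin W),$$
with all other coordinates zero. Then $(A\mu)_l\le0$ for the auxiliary indices, and $(A\mu)_j\le-\mu_j$ at every other nonzero coordinate. By (3), $\mu\in\mathcal M$. Hence
$$b^*\ge\tfrac12\beta^3M=\tfrac12f_0\,n^{q-12}.$$
Since $q\varepsilon>12$, we have $b^*/K^{(1-\varepsilon)/2}\to\infty$. By (13), (B) holds for large $n$. ∎

**Remark 5.3.** We note three implications.

*(i) Formulas and simulation.* Let $a<a^*$. Unless ${\rm P}={\rm NP}$, no deterministic polynomial-time rule can return, for every matrix in the class, a critical value with size between $0.001$ and $0.999$. Comparing its output with $c$ would decide the hard instances of Theorem 5.1. This covers every efficiently computable choice of mixture weights. The same holds for Monte Carlo rules that succeed with probability $2/3$, unless ${\rm NP}\subseteq{\rm BPP}$.

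*(ii) Conservative rules.* Consider a deterministic polynomial-time rule that always returns a valid $5\%$ critical value. Unless ${\rm P}={\rm NP}$, Theorem 5.2 forces it to return at least $K^{1-\varepsilon}$ on some matrices for which Chernoff's value $z_{0.05}^2\approx2.71$ has size at most $0.05+\varepsilon$.

*(iii) Other tests.* Theorem 4.2 and its proof remain valid when $Y$ has mean $\psi$. Let $p=1$, $\alpha<1/2$ and $\delta^3\sqrt m\to0$. At a fixed $\psi>0$, the exactly calibrated likelihood ratio test then has power $\bar\Phi\{z_\alpha-\psi+b^*-b(\gamma)\}+o(1)$. The test that rejects when $Y>z_\alpha$ has power $\bar\Phi(z_\alpha-\psi)$. In this regime it is asymptotically at least as powerful, and it needs no calibration.

## 6 Numerical illustration

Table 2 evaluates the limit formulas of Corollary 4.3 for one PoI at nominal level $5\%$. The entries are limits as $\delta^2\sqrt m\to0$, not simulation results.

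| Sum of positive correlations $\sum_j(\rho_j)_+$ | 0 | 0.5 | 1 | 2.5 | 5 | 10 |
|---|---|---|---|---|---|---|
| Size at Chernoff's critical value | 0.050 | 0.074 | 0.106 | 0.259 | 0.637 | 0.990 |
| Correct critical value (9) | 2.71 | 3.40 | 4.18 | 6.98 | 13.2 | 31.7 |

*Table 2. Effect of many weakly correlated nuisance parameters.*

The relevant quantity is the sum of the positive correlations. Every column of the table can occur while each individual correlation, and the anisotropy itself, tends to zero.

## Appendix: Proofs of Lemma 2.1 and Lemma 4.1

**Proof of Lemma 2.1.** Let $D(x)=\min_{v\ge0}(x-v)^\top\Omega^{-1}(x-v)$. For $h=(\psi,v)$, block inversion gives
$$(Z-h)^\top\Sigma^{-1}(Z-h)=(Y-\psi)^\top J(Y-\psi)+(X+B\psi-v)^\top\Omega^{-1}(X+B\psi-v).$$
Consequently,
$$\lambda=\max_{\psi\ge0}\{2\psi^\top JY-\psi^\top J\psi+D(X)-D(X+B\psi)\}. \tag{14}$$

Put $\hat v=X+\Omega\xi$. Equation (2) says that $\xi=(\xi-\hat v)_+$, so $\xi\ge0$, $\hat v\ge0$ and $\xi^\top\hat v=0$. For $y\in\mathbb R^m$ and $v\ge0$, expanding the square gives
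$$(X+y-v)^\top\Omega^{-1}(X+y-v)=\xi^\top\Omega\xi-2\xi^\top y+2\xi^\top v+(y+\hat v-v)^\top\Omega^{-1}(y+\hat v-v).$$
The last two terms are nonnegative, and their sum equals $y^\top\Omega^{-1}y$ at $v=\hat v$. Hence $D(X)=\xi^\top\Omega\xi$ and
$$2\xi^\top y-y^\top\Omega^{-1}y\le D(X)-D(X+y)\le2\xi^\top y .$$
Insert $y=B\psi$ in (14), and use $B^\top\Omega^{-1}B\preceq8\delta^2\mathbb I\preceq12\delta^2J$. This yields
$$\max_{\psi\ge0}\{2\psi^\top U-s^{-2}\psi^\top J\psi\}\le\lambda\le Q(U).$$
The left side equals $Q(sU)$, which proves part 1.

By (2), $|\xi-(-X)_+|\le\delta|\xi|$. Since $\gamma\ge0$, we also have $|(-X)_+|\le|X^0|$. Part 2 follows.

Finally, $Q$ is nondecreasing because the maximum is over $\psi\ge0$. The bounds in part 3 follow from $(1+\delta)^{-1}\mathbb I\preceq J\preceq(1-\delta)^{-1}\mathbb I$ by maximizing coordinatewise. The same calculation covers $J=\mathbb I$. ∎

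**Proof of Lemma 4.1.** Write $\eta=\eta(Z_N)$ and $\nu=\mathbb E\eta$. Fix $j\in N$. Let $A_j$ be the $j$th column of $A$, and put $\sigma_j=|A_j|\le\delta$. Regression on $V=Z_j-\gamma_j\sim N(0,1)$ gives
$$Z_N=\gamma+V(e_j+A_j)+G,$$
where $G$ is centred Gaussian and independent of $V$, with covariance at most $\Sigma_{NN}\preceq\frac32\mathbb I$.

Let $\eta^0=\eta(\gamma+G)$. The Lipschitz property gives $|\eta-\eta^0|\le3|V|$. Subtracting the two fixed-point equations in the coordinates other than $j$ gives the sharper bound
$$|(\eta-\eta^0)_{-j}|\le\sigma_j|V|+\delta|\eta-\eta^0|\le4\delta|V| .$$
Put $H=A_j^\top\eta^0$, which is independent of $V$. Since $A_{jj}=0$,
$$|A_j^\top\eta-H|\le4\delta\sigma_j|V| .$$
Now $\eta_j=(-\gamma_j-V-A_j^\top\eta)_+$. Replacing $A_j^\top\eta$ by $H$ and integrating over $V$ gives
$$|\nu_j-\mathbb Ef(\gamma_j+H)|\le4\delta\sigma_j,\qquad|\mathbb EH-(A\nu)_j|\le4\delta\sigma_j .$$

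The variable $H$ is a $2\sigma_j$-Lipschitz function of $G$, so ${\rm Var}\,H\le6\sigma_j^2$. As $0\le f''\le f_0$, Taylor's formula yields
$$|\mathbb Ef(\gamma_j+H)-f(\gamma_j+\mathbb EH)|\le3f_0\sigma_j^2\le2\delta\sigma_j .$$
Together these estimates give $|\nu_j-f(\gamma_j+(A\nu)_j)|\le10\delta\sigma_j$. Since $\sum_j\sigma_j^2=\|A\|_F^2$, comparison with (4) gives
$$|\nu-\mu(\gamma)|\le10\delta\|A\|_F+\delta|\nu-\mu(\gamma)| .$$
The claim follows from $\delta\le1/2$. ∎
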